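# DOUBLING THE NOISE IN THE WAIT-AND-SEE PROBLEM: A SHARP BOUND ON THE VALUE OF PERFECT INFORMATION UNDER QUADRATIC CONTROL COSTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This paper concerns continuous time stochastic programmes with quadratic control cost, Gaussian noise in a constant control channel, smooth Lipschitz drift and a lower semicontinuous state cost of at least linear growth. No convexity is assumed. We show that the wait-and-see value, with free initial state, remains a lower bound on the cost of every nonanticipative plan when the variance of this noise is *doubled*, up to an entropy boundary term and the Onsager–Machlup term of the drift. The factor 2 is best possible. For driftless, fully actuated, time homogeneous problems both terms disappear in the long run. In that case foresight of part of the noise is equivalent to a reduction of the variance to a level between the geometric and arithmetic means of the unforeseen and total variances. The marginal expected value of perfect information at zero information is therefore exactly half the marginal cost of noise. Among continuous state costs, a single scenario with doubled variance recovers the true long run value if, and only if, the cost is quadratic.

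## 1. INTRODUCTION

The smallest sample problem for a dynamic stochastic programme consists of one scenario, solved with perfect foresight. Its mean, the *wait-and-see* value, is a lower bound on the minimal expected cost [18]. The gap is the *expected value of perfect information* (EVPI). Dempster [7] proposed to let EVPI processes decide how many scenarios are needed, retaining a single one wherever EVPI is negligible. He also raised the evaluation of small sample bias, and anticipated a theory of marginal EVPI for diffusions, begun in [1, 5, 6]. In general, however, EVPI becomes known only after the stochastic problem has been solved.

We show that EVPI obeys a universal law when the control cost is quadratic and Gaussian noise enters with the control, as in path integral control [13]. Informally, *noise which is foreseen costs at most half as much as noise which is not*.

Theorem 3 makes this precise over a finite horizon, under assumptions (A) and (B) below. It allows nonlinear drift, fewer controls than states, hard state constraints, random coefficients and further noise.

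The law is simplest for the driftless, fully actuated problem with a time independent cost. Write $\lambda(\nu,\theta)$ for its long run cost when noise of variance $\theta$ is foreseen and noise of variance $\nu>0$ is not. Theorem 4 states that
$$\lambda\big(\sqrt{\nu(\nu+\theta)},0\big)\ \le\ \lambda(\nu,\theta)\ \le\ \lambda(\nu+\theta/2,\,0),$$
and the second inequality also holds for $\nu=0$. For continuous costs and $\theta>0$, Theorem 5 shows that it is an equality only in the linear-quadratic case.

The established way to tighten a wait-and-see bound is to penalize anticipation, using a multiplier or an approximate value function [3, 4, 20]. The present bound needs neither. Factors of two between causal and noncausal performance are familiar in linear-quadratic approximation (*cf.* [12]) and in the filtering of diffusions at high signal-to-noise ratio (see [11]). Lifshits and Setterqvist [16] compared adapted and anticipating control for a Brownian path confined to an interval. The exponents studied by Dereich and Lifshits [8] and Lv [17] are, in our notation, values of $\lambda(\nu,\theta)$ for a ball or an interval. Their arguments for the existence of the limit and for the first inequality above are the ones used here. The new part is the second inequality, with its extension to nonlinear systems and its case of equality.

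The proof interpolates between no foresight and perfect foresight. The differentiation in §2 is standard Gaussian interpolation, in the spirit of [11]. The decisive step in §3 compares the optimal process with its time reversal. It uses Nelson's splitting of a drift into osmotic and current velocities [19] and Föllmer's forward and backward entropy formulae [10]. Section 4 treats long run costs, §5 the case of equality and §6 a financial example.

We now introduce the problem. Unlike [7], we minimize. The state $X_t\in\mathbb R^d$ and control $u_t\in\mathbb R^m$ satisfy
$$dX_t=\big(b(t,X_t)+\sigma u_t\big)dt+\sqrt a\,\sigma\,dB_t+dN_t,\qquad J:=\mathbb E\int_0^T\Big(\tfrac12|u_t|^2+f(t,X_t)\Big)dt. \tag{1}$$
Here $a>0$, $\sigma$ is any constant $d\times m$ matrix, and $N$ is continuous with $N_0=0$. We assume the following.

**(A)** The drift $b$ is continuous, and its $x$-derivatives of every order $\ge1$ are continuous and bounded.

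**(B)** The cost $f:[0,T]\times\mathbb R^d\to[0,\infty]$ is lower semicontinuous, and $f(t,x)\ge c|x|-C$ for some $c>0$.

The data $\xi:=(b,f,N)$ may be random, provided that $|\operatorname{div}b|$ is bounded by a deterministic constant.

A *plan* consists of a filtration $\{\mathcal G_t\}$ for which $B$ is a standard Brownian motion and $\xi$ is $\mathcal G_0$-measurable, a $\mathcal G_0$-measurable initial state independent of $\xi$, and a progressively measurable square integrable control. A plan may thus know $\xi$ in advance, and is required to be nonanticipative only with respect to $B$.

For a running cost $h$, the wait-and-see value at variance $\theta$ is
$$\mathrm{WS}(\theta;h):=\mathbb E\inf_{X_0\in\mathbb R^d,\ u\in L^2}\int_0^T\Big(\tfrac12|u_t|^2+h(t,X_t)\Big)dt .$$
Here $\sqrt aB$ in (1) is replaced by $\sqrt\theta W$, with $W$ a standard Brownian motion independent of $\xi$, and the infimum is taken scenario by scenario. The classical bound is $\mathrm{WS}(a;f)\le J$.

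## 2. EVPI PROCESSES WITH PARTIAL FORESIGHT

Until Theorem 3 the data are deterministic and $N=0$. For a bounded Borel input path $y$, let
$$X_t=x+\int_0^tb(r,X_r)\,dr+\sigma y_t,\qquad F(x,y):=\int_0^Tf(t,X_t)\,dt .$$
Split the noise as $\sqrt\theta W+\sqrt\nu B$, where $W$ is announced at time $0$ and $B$ is revealed in real time. Let $v(x;w)$ be the optimal cost from $x$ when the announced path is $w$. For $\nu=0$ this is a deterministic programme. For $\nu>0$,
$$v(x;w)=-\nu\log\mathbb E\exp\big(-F(x,w+\sqrt\nu B)/\nu\big). \tag{2}$$
This is the formula of [2]. In our weak formulation it follows from the Gibbs variational principle and the following fact [10, 15].

**(E)** For progressively measurable $u$, the law of $B+\int_0^\cdot u_t\,dt$ has relative entropy at most $\frac12\mathbb E\int_0^T|u_t|^2dt$ with respect to Wiener measure. Every law of finite relative entropy arises in this way, with equality, on some filtered space.

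Call $f$ *regular* if $f$ and all its $x$-derivatives are bounded and continuous. In the rest of this section $f$ is regular, and need not satisfy (B). By Gronwall's inequality $F$ is then Lipschitz in $y$ for the uniform norm, uniformly in $x$. Displaying the dependence on $\nu$, we obtain
$$|v^{\nu}(x;w)-v^{0}(x;w')|\le C\big(\sqrt\nu+\|w-w'\|_\infty\big). \tag{3}$$

For a functional $G$ of the input, let $\nabla_tG(y)$ and $\Delta_tG(y)$ be the gradient and Laplacian at $j=0$ of the map $j\mapsto G(y+j1_{[t,T]})$ on $\mathbb R^m$. This perturbation makes the state jump by $\sigma j$ at time $t$.

**Lemma 1.** *Let $G$ have bounded continuous first and second Fréchet derivatives, and let $\Delta_tG(y)$ be continuous in $(t,y)$. Then*
$$\frac d{d\theta}\mathbb EG(\sqrt\theta W)=\frac12\int_0^T\mathbb E\,\Delta_tG(\sqrt\theta W)\,dt .$$

**Proof.** Replace $W$ by $\sum_k(W_{t_k}-W_{t_{k-1}})1_{[t_k,T]}$, where $t_k:=kT/n$. The finite dimensional heat equation gives the identity with a Riemann sum on the right. Integrate in $\theta$ and let $n\to\infty$, using dominated convergence. $\square$

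The variational equations for $X$ show that all functionals to which we apply Lemma 1 satisfy its hypotheses.

A *weight* is a function $\gamma=e^{-g}$ with $\int\gamma^2=1$, where $g$ is smooth, has bounded derivatives of every order $\ge1$, and satisfies $g(x)\ge|x|-C$. Weights are dense among the nonnegative unit vectors of $L^2(\mathbb R^d)$. For $\nu>0$, input $y=w+\sqrt\nu B$ and weights $\gamma_0,\gamma_T$, put
$$Z(w):=\int\gamma_0(x)\,\mathbb E\big[e^{-F(x,y)/\nu}\gamma_T(X_T)\big]\,dx,\qquad\phi(w):=-\nu\log Z(w).$$
In this section we also admit the *pinned* case, in which $x$ is fixed and the weights are omitted, so that $\phi=v(x;\cdot)$.

Let $\langle\cdot\rangle$, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to the probability measure on $(x,B)$ obtained by normalizing the integrand of $Z$, for fixed $w$. The variance of a vector is the trace of its covariance matrix. Define
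$$\psi_t(x):=\mathbb E\Big[e^{-\frac1\nu\int_t^Tf(r,X_r)dr}\gamma_T(X_T)\,\Big|\,X_t=x\Big],\qquad A_t:=\sigma^{\mathsf T}\nabla\log\psi_t(X_t).$$
The derivatives of $\log\psi_t$ are bounded, and the Markov property gives $\nabla_tZ/Z=\langle A_t\rangle$.

By the Clark–Ocone formula, the martingale $M_t:=e^{-\frac1\nu\int_0^tf}\psi_t(X_t)$ satisfies $dM_t=\sqrt\nu M_tA_t\cdot dB_t$. By Girsanov's theorem, under $\langle\cdot\rangle$ the state is driven by the control $u=\nu A$, and
$$\langle\log(M_T/M_0)\rangle=\frac\nu2\int_0^T\langle|A_t|^2\rangle\,dt. \tag{4}$$
In the pinned case $\nu A$ is the optimal control.

The parameter $\nu$ occurs in $Z$ both in the exponent and as a variance. Lemma 1, applied first to $B$ and then to $W$ with $w=\sqrt\theta W$, yields
$$\partial_\nu\phi=-\log Z-\frac{\langle F\rangle}\nu-\frac\nu2\int_0^T\frac{\Delta_tZ}Z\,dt,\qquad\partial_\theta\mathbb E\phi=\frac\nu2\,\mathbb E\int_0^T\Big(|\langle A_t\rangle|^2-\frac{\Delta_tZ}Z\Big)dt. \tag{5}$$
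The first expression grows at most linearly in $\|w\|_\infty$ and the integrand of the second is bounded. Both are continuous in the parameters, so we may differentiate under $\mathbb E$ and use the chain rule.

**Theorem 1** (Marginal EVPI). *Let $b$ satisfy* (A), *let $f$ be regular and fix the initial state $x$. For $0\le s<1$, let $u^s$ be the optimal control for $\nu=a(1-s)$ and $\theta=as$, with $W$ measurable at time $0$. Then*
$$\rho^s_t:=\frac1{2(1-s)}\,\mathbb E\Big\{\int_t^T\big|u^s_r-\mathbb E\{u^s_r\mid W\}\big|^2dr\ \Big|\ \mathcal G_t\Big\}$$
*is a nonnegative supermartingale. The optimal cost has derivative $-\mathbb E\rho_0^s$ in $s$, and the full EVPI equals $\int_0^1\mathbb E\rho^s_0\,ds$.*

**Proof.** The supermartingale property is clear. In the pinned case, $-\log Z-\langle F\rangle/\nu$ is the left side of (4). Subtracting the expressions in (5) gives
$$(\partial_\nu-\partial_\theta)\mathbb E\phi=\frac\nu2\,\mathbb E\int_0^T\operatorname{Var}A_t\,dt=\frac1a\,\mathbb E\rho^s_0 .$$
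Integrate in $s$, using (3) at $s=1$. $\square$

The process $\rho^s$ is marginal with respect to the accuracy of a forecast. It is not the multiplier process of [7], but it has the supermartingale and integral properties envisaged there.

## 3. THE DOUBLING INEQUALITY

We now exchange each unit of unforeseen variance for *two* units of foreseen variance. Fix weights $\gamma_0,\gamma_T$. For $0\le s<a$ define
$$\Phi(s):=\mathbb E\phi(\sqrt\theta W),\qquad\text{with }\nu:=a-s,\quad\theta:=2s,\quad\text{and running cost }f+\tfrac s2\operatorname{div}b .$$

For fixed inputs, the map $x\mapsto X_t$ is a diffeomorphism with Jacobian $\exp\int_0^t\operatorname{div}b$. Hence the law of $X_t$ under $\langle\cdot\rangle$ has density $p_t=\chi_t\psi_t/Z$, where
$$\chi_t(z):=\mathbb E\Big[\gamma_0(X_0)\exp\Big(-\int_0^t\big(f/\nu+\operatorname{div}b\big)(r,X_r)\,dr\Big)\Big].$$
In this formula the state equation is solved backwards from $X_t=z$, and $f$ stands for the current running cost. The function $\chi_t$ decays exponentially, and $\log\chi_t$ has bounded derivatives. Put $A'_t:=\sigma^{\mathsf T}\nabla\log\chi_t(X_t)$. We write $H$ for relative entropy and $S$ for differential entropy.

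**Theorem 2** (Monotonicity). *If $b$ satisfies* (A) *and $f$ is regular, then for $0<s<a$*
$$-\Phi'(s)=\mathbb E\Big[\tfrac12H(p_0|\gamma_0^2)+\tfrac12H(p_T|\gamma_T^2)+\frac\nu4\int_0^T\operatorname{Var}(A_t-A_t')\,dt\Big]\ \ge\ 0. \tag{6}$$

**Proof.** We first hold the running cost fixed, call it $f$, and compute the partial derivatives in $\nu$ and $\theta$.

The Markov property gives
$$Z(w+j1_{[t,T]})=\int\chi_t(x)\,\psi_t(x+\sigma j)\,dx .$$
Differentiating in $j$ and integrating by parts,
$$\langle A_t+A'_t\rangle=0,\qquad\Delta_tZ/Z=-\langle A_t\cdot A_t'\rangle. \tag{7}$$
The second formula of (5) therefore becomes
$$2\,\partial_\theta\mathbb E\phi=\nu\,\mathbb E\int_0^T\operatorname{Cov}(A_t,A_t')\,dt=\frac\nu4\,\mathbb E\int_0^T\Big(\langle|A_t+A_t'|^2\rangle-\operatorname{Var}(A_t-A_t')\Big)dt. \tag{8}$$

Next let
$$\ell:=\log\big(\gamma_0(X_0)\,e^{-F/\nu}\,\gamma_T(X_T)/Z\big)$$
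be the log density of $\langle\cdot\rangle$ with respect to the product of Lebesgue measure for $X_0$ and Wiener measure. Since $\ell=\log p_0(X_0)+\log(M_T/M_0)$, (4) gives
$$\langle\ell\rangle=-S(p_0)+\frac\nu2\int_0^T\langle|A_t|^2\rangle\,dt .$$

Now reverse time, taking $X_T$ and the Brownian motion $B_{T-t}-B_T$ as coordinates. By the Jacobian formula, we obtain a measure of the same form. Its drift is $-b(T-t,\cdot)$, its running cost is $f+\nu\operatorname{div}b$, and its weights are interchanged. Its function $\psi$ is our $\chi$, and its log density is $\ell-\int_0^T\operatorname{div}b$. The preceding identity applied to it reads
$$\langle\ell\rangle-\Big\langle\int_0^T\operatorname{div}b\,dt\Big\rangle=-S(p_T)+\frac\nu2\int_0^T\langle|A_t'|^2\rangle\,dt .$$

By (5) and (7),
$$\partial_\nu\phi=\langle\ell\rangle-\langle\log\gamma_0(X_0)\rangle-\langle\log\gamma_T(X_T)\rangle+\frac\nu2\int_0^T\langle A_t\cdot A'_t\rangle\,dt .$$
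Substitute the *average* of the two expressions for $\langle\ell\rangle$. Since $H(p|\gamma^2)=-S(p)-2\int p\log\gamma$, we find
$$\partial_\nu\phi=\tfrac12H(p_0|\gamma_0^2)+\tfrac12H(p_T|\gamma_T^2)+\tfrac12\Big\langle\int_0^T\operatorname{div}b\,dt\Big\rangle+\frac\nu4\int_0^T\langle|A_t+A_t'|^2\rangle\,dt. \tag{9}$$

Finally, the dependence of the running cost on $s$ contributes $\frac12\mathbb E\langle\int_0^T\operatorname{div}b\,dt\rangle$ to $\Phi'$. Adding $(-\partial_\nu+2\partial_\theta)\mathbb E\phi$ from (8) and (9) gives (6). $\square$

**Theorem 3** (Doubling inequality). *Assume* (A) *and* (B). *For every plan whose initial and terminal states have densities of finite differential entropy,*
$$\mathrm{WS}\Big(2a;\ f+\frac a2\operatorname{div}b\Big)\ \le\ J+\frac a2\big(S(X_T)-S(X_0)\big). \tag{10}$$

**Proof.** Suppose first that the data are deterministic and $N=0$. We claim that $\Phi$ is nonincreasing on $[0,a)$ and that
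$$\mathrm{WS}\big(2a;f+\tfrac a2\operatorname{div}b\big)\le\Phi(s),\qquad0\le s<a. \tag{11}$$

For regular $f$, monotonicity is Theorem 2. Moreover
$$\phi(w)\ge\inf_xv(x;w)-\nu\log\big(\|\gamma_0\|_1\|\gamma_T\|_\infty\big). \tag{12}$$
By (3) and the boundedness of $\operatorname{div}b$, the limit of $\Phi(s)$ as $s\uparrow a$ is at least the left side of (11). This proves the claim for regular $f$. It extends to bounded Lipschitz $f$ by uniform approximation.

For $f$ satisfying (B), the bounded Lipschitz functions
$$f_n(t,x):=\min\Big\{n,\ \inf_{r,z}\big[f(r,z)+n|t-r|+n|x-z|\big]\Big\}$$
increase to $f$, and $f_n\ge\min\{n,c|x|-C\}$ for $n\ge c$. The corresponding values $\Phi(s)$ converge by monotone convergence.

The wait-and-see values converge as well. To see this, fix a scenario and take $1/n$-optimal pairs $(x_n,u_n)$ for $f_n$, supposing that their costs stay bounded. Then $u_n$ is bounded in $L^2$. Also $x_n$ is bounded, since otherwise the whole path would tend to infinity along a subsequence and the cost would diverge. Pass to a subsequence along which $x_n$ converges and $u_n$ converges weakly, so that the paths converge uniformly. The limit pair has $f_k$-cost at most the limit of the costs, for every $k$, and hence so does its $f$-cost. The scenario values thus increase to the scenario value for $f$, and the claim follows.

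Now $\Phi(0)=-a\log(\gamma_0,K\gamma_T)$, where $(\cdot,\cdot)$ is the inner product of $L^2(\mathbb R^d)$ and
$$K\gamma(x):=\mathbb E\big[e^{-F(x,\sqrt aB)/a}\gamma(X_T)\big].$$
The Jacobian formula shows that $K$ is bounded on $L^2$. Thus (11) at $s=0$ extends to all nonnegative unit vectors $\gamma_0,\gamma_T$. Take $\gamma_0:=\sqrt{q_0}$ and $\gamma_T:=\sqrt{q_T}$, where $q_0,q_T$ are the densities of the plan's initial and terminal states.

By (E), the plan's law of $(X_0,\,B+a^{-1/2}\int u)$ has entropy at most $\mathbb E\int|u|^2dt/(2a)$ relative to the product of $q_0\,dx$ and Wiener measure. Apply the Gibbs inequality $\log\mathbb E_Pe^G\ge\mathbb E_QG-H(Q|P)$ to these two laws, with
$$G:=-\tfrac12\log q_0(X_0)-F/a+\tfrac12\log q_T(X_T).$$
It gives
$$-a\log(\gamma_0,K\gamma_T)\le J+\frac a2\,\mathbb E\big[\log q_0(X_0)-\log q_T(X_T)\big],$$
which proves (10).

In general, condition on $\xi$ and use $X-N$ as the state. The shifted coefficients still satisfy (A) and (B). Repeat the last step with $\gamma_0=\sqrt{q_0}$ and $\gamma_T=\sqrt{q_T(\cdot+N_T)}$, where $q_0,q_T$ remain the unconditional densities, and take expectations. $\square$

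The term $\frac a2\operatorname{div}b$ is the Onsager–Machlup correction (*cf.* [9]). It vanishes for volume preserving dynamics, such as Hamiltonian systems and chains of integrators. The entropy term vanishes for stationary plans. For a fixed initial law it is at most $O(\log T)$ whenever $\mathbb E|X_T|^2$ grows polynomially.

## 4. THE LONG RUN VALUE OF INFORMATION

In this section and the next, $b=0$, $N=0$ and $\sigma=I$. The cost $f=f(x)$ satisfies (B) and is bounded on some ball. We display the horizon as a subscript and put
$$V_T(\nu,\theta):=\mathbb E\inf_xv_T(x;\sqrt\theta W).$$
Freeing the state at an intermediate time can only lower the cost, so $V_T$ is superadditive in $T$. Therefore
$$\lambda(\nu,\theta):=\lim_{T\to\infty}V_T(\nu,\theta)/T=\sup_TV_T(\nu,\theta)/T$$
exists. The true long run cost is $\lambda(a,0)$, and the wait-and-see cost is $\lambda(0,a)$. The former is finite, because Brownian motion stays in a ball until time $T$ with probability at least $e^{-C(T+1)}$.

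**Theorem 4** (Geometric and arithmetic means). *Under these assumptions, for $\nu,\theta\ge0$ not both zero,*
$$\lambda(\nu,\theta)\le\lambda(\nu+\theta/2,\,0). \tag{13}$$
*If $\nu>0$, then also $\lambda(\nu,\theta)\ge\lambda(\sqrt{\nu(\nu+\theta)},\,0)$.*

**Proof.** The operators
$$K^a_th(x):=\mathbb E\Big[e^{-\frac1a\int_0^tf(x+\sqrt aB_r)dr}\,h(x+\sqrt aB_t)\Big]$$
form a symmetric semigroup on $L^2$. We have $K^a_11\le1$, and Jensen's inequality gives $\int K^a_11\le\int e^{-f/a}<\infty$. Discarding the cost over the first unit of time shows that
$$\sup_xe^{-v_{T+1}(x;w)/\nu}\le(2\pi\nu)^{-d/2}\int e^{-v_T(z;\,w_{1+\cdot}-w_1)/\nu}\,dz. \tag{14}$$

Put $a:=\nu+\theta/2$ and $K:=K^a$. Applied with variances $(a,0)$, (14) gives
$$\sup K_{T+3}1\le C\,(K_11,K_TK_11)\le C\|K_1\|^T$$
for integer $T$. Hence $-a\log\|K_1\|\le\lambda(a,0)$.

The operator $K_1$ is positive semidefinite and preserves positivity. For each $\varepsilon>0$ there is therefore a weight $\gamma$ with $-a\log(\gamma,K_1\gamma)\le\lambda(a,0)+\varepsilon$. By the spectral theorem and Jensen's inequality, $(\gamma,K_T\gamma)\ge(\gamma,K_1\gamma)^T$.

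Take $\gamma_0=\gamma_T=\gamma$. Use the monotonicity of $\Phi$, together with (12) if $\nu>0$ or (11) if $\nu=0$. For integer $T$, and for $s\le\theta/2$ with $s<a$, we obtain
$$V_T(\nu,\theta)-C_\gamma\le\Phi_T(s)\le\Phi_T(0)\le T\big(\lambda(a,0)+\varepsilon\big). \tag{15}$$
Divide by $T$, let $T\to\infty$ and then $\varepsilon\to0$. This proves (13).

For the lower bound put $c:=\sqrt{\nu(\nu+\theta)}$. Brownian scaling gives
$$\mathbb E\,e^{-v_T(z;\sqrt\theta W)/\nu}=K^c_{cT/\nu}1(z).$$
Also $\int K^c_{t+1}1\le\|K_1^c1\|_1\sup K^c_t1$. Taking expectations in (14) and using Jensen's inequality,
$$V_{T+1}(\nu,\theta)\ge\frac\nu c\,V_{cT/\nu-1}(c,0)-C .$$
Divide by $T$ and let $T\to\infty$. $\square$

**Corollary 1** (The first increment of information). *Under the assumptions of Theorem 4, the function $\lambda(\cdot,0)$ has a left derivative $\lambda'$ at each $a>0$, and*
$$\lambda(a,0)-\lambda\big(a(1-s),as\big)=\tfrac12\,as\,\lambda'+o(s),\qquad s\downarrow0 .$$

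**Proof.** By a change of time, $\lambda(a,0)$ is the long run cost for unit variance and control cost $\frac12a^2|u|^2$. It is therefore concave in $a^2$ and has one-sided derivatives. Theorem 4 places $\lambda(a(1-s),as)$ between $\lambda(a\sqrt{1-s},0)$ and $\lambda(a(1-s/2),0)$, which agree to first order. $\square$

Thus learning a small part of the noise in advance is worth exactly half as much as eliminating it, whatever the cost function in this class.

**Corollary 2** (A single scenario bound). *Under the assumptions of Theorem 4, let $\hat\lambda_T$ be the optimal cost per unit time, with free initial state, of the deterministic problem for one scenario of variance $2a$. Then $\mathbb E\hat\lambda_T\le\lambda(a,0)$ for every $T$, and $\hat\lambda_T\to\lambda(0,2a)$ almost surely. Moreover*
$$\kappa\,\lambda(0,a)\le\lambda(0,2a)\le\lambda(a,0)$$
*in each of the following cases:*

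a) *$\kappa=4^{\alpha/(\alpha+2)}$, if $\alpha>0$ and $f(rx)\le r^\alpha f(x)$ for all $x$ and $0<r\le1$;*

b) *$\kappa=2^{2/3}$, if $f$ is convex with minimum $0$;*

c) *$\kappa=4$, if $f$ takes only the values $0$ and $\infty$.*

**Proof.** The first assertion follows from superadditivity and (13). The second follows from Kingman's theorem [14], since $T\hat\lambda_T$ is superadditive and nondecreasing in $T$.

Replace a path $X_t$ by $rX_{qt}$. This multiplies the variance by $r^2q$ and the control cost per unit time by $r^2q^2$. In case a), choose $r^2q=\frac12$ and $r^2q^2=r^\alpha$, so that $r^\alpha=1/\kappa$. Case b) is a) with $\alpha=1$, after moving the origin to a minimizer. In case c), take $r=1$ and $q=\frac12$. $\square$

The *stochasticity* of [7] is the ratio of EVPI to the optimal value. In the long run it is therefore at least $1-2^{-2/3}>0.37$ in case b) and at least $0.75$ in case c), in every dimension.

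## 5. WHEN IS ONE SCENARIO ENOUGH?

**Theorem 5** (Equality). *In the setting of §4, suppose that $f$ is finite and continuous, $\nu\ge0$ and $\theta>0$. Then equality holds in* (13) *if, and only if, $f$ is a quadratic polynomial. In particular, the factor $2$ in Theorems 3 and 4 cannot be increased.*

**Proof.** *Sufficiency.* A quadratic satisfying (B) is positive definite. After an isometry and the removal of a constant, the problem separates into scalar problems with $f=\frac12\omega^2x^2$.

For these, completing the square in (2) gives
$$v_T^\nu=v^0_T+\tfrac\nu2\log\cosh\omega T .$$
Also $\inf_xv^0_T(x;w)$ is the minimum of $\frac12\int_0^T(\dot h^2+\omega^2(h+w)^2)\,dt$ over functions $h$ with free endpoints. Expand in the orthonormal cosine basis of $[0,T]$. For $k\ge1$, the $k$th coefficient of $\sqrt\theta W$ has variance $\theta T^2/(k\pi)^2$. Hence
$$\mathbb E\inf_xv_T^0=\frac\theta2\sum_{k\ge1}\frac{\omega^2}{\omega^2+(k\pi/T)^2}=\frac\theta4\big(\omega T\coth\omega T-1\big).$$
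Thus $\lambda(\nu,\theta)=\frac\omega2(\nu+\theta/2)$, which gives equality in (13). The stationary plan $u=-\omega X$ has cost $\omega a/2$ per unit time, so (10) would fail for large $T$ with any factor above $2$.

*Necessity.* Suppose that equality holds at $(\nu_*,\theta_*)$. Put $a:=\nu_*+\theta_*/2$ and $I:=[\theta_*/8,\theta_*/4]$. For $s\in I$, both $\nu=a-s$ and $\theta=2s$ are bounded away from $0$. We shall show that the last term of (6) vanishes in a limit, and then use the independence of past and future noise.

*Step 1: a local form of the deficit.* Let $d_R(g)$ be the squared distance of $g$ from the affine functions in $L^2(\{|x|\le R\})$. For positive continuous functions $\chi,\psi$ put
$$D(\chi,\psi):=\sum_{R=1}^\infty c_R\Big(\min_{|x|\le R}\chi\psi\Big)\,d_R\big(\log(\psi/\chi)\big).$$
The functional $D$ is lower semicontinuous under locally uniform convergence. It vanishes exactly when $\log(\psi/\chi)$ is affine. By Poincaré's inequality on balls, the constants $c_R>0$ can be chosen so that, for regular costs,
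$$\operatorname{Var}(A_t-A'_t)\ge D(\chi_t,\psi_t)/Z .$$

Approximate $f$ by regular functions within uniform distance $1/n$ of the $f_n$ of §3. Then $\chi_t$ and $\psi_t$ converge locally uniformly, and $Z$ and $\Phi$ converge. By (6) and Fatou's lemma, for $f$ itself,
$$\Phi_T(0)-\Phi_T(\theta_*/4)\ge\int_I\frac\nu4\,\mathbb E\int_0^T\frac{D(\chi_t,\psi_t)}Z\,dt\,ds. \tag{16}$$
Given $\varepsilon\in(0,1)$, choose $\gamma$ as in (15) and then a large integer $T$. By (15) and the assumed equality, the left side of (16) is at most $2\varepsilon T$.

*Step 2: reduction to a unit window.* For a path $w$ on $[0,1]$, let $\Gamma^w_{r,t}(x,z)$ be the transition density of $w+\sqrt\nu B$, killed at rate $f/\nu$. It is a Gaussian density multiplied by a Brownian bridge expectation in $(0,1]$. It is therefore positive and jointly continuous in $(x,z,w,\nu)$ and $r<t$.

For subprobability measures $\mu',\mu$ and $0<t<1$, define
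$$\bar\chi_t:=\int\Gamma^w_{0,t}(x,\cdot)\,\mu'(dx),\qquad\bar\psi_t:=\int\Gamma^w_{t,1}(\cdot,z)\,\mu(dz),$$
$$m':=\iint\Gamma^w_{0,1}(x,z)\,dz\,\mu'(dx),\qquad m:=\iint\Gamma^w_{0,1}(x,z)\,dx\,\mu(dz).$$
All four are jointly continuous when the measures carry the vague topology. For $\bar\chi_t$ and $\bar\psi_t$ this follows from the Gaussian bound. For $m'$ and $m$ it follows from (B), which makes the inner integrals vanish at infinity. Also $m,m'\le1$ and $\int\bar\chi_t\bar\psi_t\le(2\pi\nu)^{-d/2}$. Set $D(\bar\chi_t,\bar\psi_t):=0$ if either measure is zero. This preserves lower semicontinuity.

Choose $s\in I$ and $n\in\{0,\dots,T-1\}$ independently and uniformly at random. Let $\mu'$ and $\mu$ be $\chi_n\,dx$ and $\psi_{n+1}\,dx$, normalized to mass one. Let $w$ be the increment path of $\sqrt{2s}\,W$ on $[n,n+1]$. The standard Brownian motion $w/\sqrt{2s}$ is independent of $(s,\mu',\mu)$.

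The functions $\bar\chi_t,\bar\psi_t$ are constant multiples of $\chi_{n+t},\psi_{n+t}$, and the ratio $D(\chi,\psi)/\int\chi\psi$ is unchanged by such multiples. So (16) gives
$$\mathbb E\int_0^1D(\bar\chi_t,\bar\psi_t)\,dt\le C\varepsilon .$$

In window $n$ we have $m=\int\psi_n/\int\psi_{n+1}$ and $m'=\int\chi_{n+1}/\int\chi_n$. The product of either quantity over all windows telescopes, and is at least $Z/(\|\gamma\|_1\|\gamma\|_\infty)$. By (15), for $T$ large,
$$\mathbb E\big[-\log m-\log m'\big]\le C .$$
In both estimates $C$ is independent of $\varepsilon$.

*Step 3: passage to the limit.* The triple $(s,\mu',\mu)$ ranges over a compact metrizable space. Take a weak limit point of its law as $\varepsilon\to0$, keeping the window's Brownian motion independent of it. Both functionals just estimated are nonnegative and lower semicontinuous. In the limit, therefore, $\mu'$ and $\mu$ are almost surely nonzero and the expected deficit is zero.

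Hence there are *fixed* $s\in I$ and nonzero $\mu',\mu$ such that $D(\bar\chi_t,\bar\psi_t)=0$ for almost every $(t,w)$. The set where $D>0$ is open, and Wiener measure has full support. Consequently $\log(\bar\psi_t/\bar\chi_t)$ is affine for every $t\in(0,1)$ and every continuous $w$ with $w_0=0$.

*Step 4: identification of the cost.* Let $g_t:=\log\bar\psi_t$ for $w=0$. Fix $t$ and $j\in\mathbb R^d$. Take $w$ equal to $0$ on $[0,t]$, linear on $[t,t+\delta]$ and equal to $j$ thereafter. This leaves $\bar\chi_t$ unchanged, while $\log\bar\psi_t\to g_t(\cdot+j)$ pointwise as $\delta\to0$.

It follows that $g_t(\cdot+j)-g_t$ is affine for every $j$. The continuous function $g_t$ thus has vanishing third differences, and is a polynomial of degree at most two. Since $e^{g_t}$ is integrable, it is a Gaussian function.

Finally $e^{g_{t-h}}=K^\nu_he^{g_t}$. By the continuity of $f$, for each $x$,
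$$\lim_{h\downarrow0}\frac{g_{t-h}(x)-g_t(x)}h=\frac\nu2\big(\Delta g_t+|\nabla g_t|^2\big)(x)-\frac{f(x)}\nu .$$
The left side is a pointwise limit of polynomials of degree at most two, and so is such a polynomial. Hence $f$ is quadratic. $\square$

## 6. A FINANCIAL EXAMPLE

An investor tracks a target portfolio which moves as a Brownian motion with positive definite covariance $\Sigma$. Trading at rate $z$ costs $\frac12z^{\mathsf T}Rz$, with $R$ positive definite. The deviation from target incurs a cost $f$ satisfying (B), which may include hard mandate limits and nonconvex penalties.

Let $a$ be the largest number for which $\Sigma-aR^{-1}$ is positive semidefinite. The problem has the form (1), with $b=0$, $\sigma=R^{-1/2}$ and $N$ a Brownian motion of covariance $\Sigma-aR^{-1}$.

By Theorem 3, a stationary policy whose state has finite entropy costs at least as much per unit time as the wait-and-see problem with covariance $\Sigma+aR^{-1}$, over any horizon. For one asset, or whenever $R$ is proportional to $\Sigma^{-1}$, this covariance is $2\Sigma$. The improved bound requires only a change in the simulator's volatility.

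For a numerical illustration, take one asset with $\Sigma=R=1$, and require the deviation to stay in $[-1,1]$. The true long run cost is $\pi^2/8\approx1.23$. The wait-and-see cost is $\mathcal C^2/2$, where $\mathcal C\approx0.63$ is the taut string constant estimated by simulation in [16]. The classical bound is thus about $0.20$, or $16\%$ of the true cost. The doubled bound is four times as large, about $0.79$, or $64\%$. For a quadratic tracking cost the corresponding figures are exactly $50\%$ and $100\%$.

## 7. CONCLUSION

For the problems (1), a definite part of the bias of the single scenario problem can be removed in advance, without knowledge of the optimal policy. In the long run setting of §4, the first increment of information has a universal relative value. Among continuous costs, the correction is complete exactly in the linear-quadratic case.

The proofs use continuous time, a constant control matrix and a quadratic control cost, and we make no claim without these. It remains open whether equality in (13) is also impossible under hard constraints. It would also be useful to know whether a variance correction, depending only on the branching structure, preserves the one-sided bias of sampled trees with more than one scenario.
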